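# Capacity-Optimal Relay Placement for Gaussian Multicast Relay Channels with Sufficient Relay Power

Claude

*Autonomous unpublished manuscript*

**Abstract.** Relay positions are usually optimized for an achievable rate, because the capacity of Gaussian relay channels is unknown in general. For real additive white Gaussian noise (AWGN) multicast relay channels with one full-duplex relay and path-loss exponent $\alpha\ge2$, the supremum of the *capacity* over all relay positions is shown to equal that of the decode-forward (DF) rate, provided the relay has at least half the range of the source. For equal fading gains, this means that the relay has at least $2^{-\alpha}$ times the source power. The result holds for every layout of the destinations and every signal-to-noise ratio, for both coherent and non-coherent transmission. For one destination, equal fading gains, coherent transmission, and a total power budget, the capacity with the best position and power split is also determined. Examples show that the capacity, unlike the DF rate, need not be quasi-concave in the relay position, and that the range condition cannot be dropped.

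## I. Introduction

In a multicast relay channel (MRC), a source sends one message to several destinations with the help of a relay. Thakur and Kramer [1] proved that the decode-forward (DF) rate of an AWGN MRC is quasi-concave in the relay position, so the best position *for DF* is easy to find. This leaves open whether another code at another position does better. The cut-set (CS) bound does not settle the question, since its peak is generally higher than the DF peak.

We show that no code does better if the path-loss exponent is at least two and the relay has at least half the range of the source. More precisely, whenever a code beats DF at some position, DF beats that code at a position closer to the source (Theorem 1). The quasi-concave program of [1] therefore computes the capacity-optimal position and the capacity there. We do not determine the capacity at general positions, and we show that it can fail to be quasi-concave (Theorem 4).

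Earlier work on relay placement optimizes achievable rates or the CS bound, both for line networks (e.g., [3], [6]) and for multicast (e.g., [1], [4], [5]). DF meets the CS bound for physically degraded channels [2], and for phase fading when the relay is near the source [3]. The latter result does not exclude a larger capacity at other positions. Upper bounds below the CS bound were developed in [7]–[9]. Our upper bound uses the auxiliary random variable of El Gamal, Gohari, and Nair [9] and the Gaussian coupling of Bai, Wu, and Özgür [8]. The new step is geometric: the bound forces a margin at every destination that needs the relay, and one move of the relay fits within all these margins at once. To our knowledge, the capacity with optimal placement was previously unknown even for one destination and equal powers.

Section II gives the model, and Section III derives the upper bound. Section IV solves the placement problem. Section V shows where the results stop, Section VI gives numerical examples, and Section VII concludes. The Appendix proves two auxiliary lemmas.

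## II. Model and Information Rates

### A. Model

We use the model of [1]. There is a source $s$, a relay $r$, and destinations $j=1,\dots,N$, where $N\ge1$. The channel outputs are

$$Y_r=a_{s,r}X_s+Z_r,\qquad Y_j=a_{s,j}X_s+a_{r,j}X_r+Z_j, \tag{1}$$

where the noises are standard Gaussian and independent across nodes and time. The source maps a uniform message $W$ to $X_s^n$. The relay symbol $X_{r,k}$ is a function of $Y_r^{k-1}$. The power constraints are $\sum_k\mathrm E[X_{i,k}^2]\le nP_i$ for $i=s,r$. The capacity $C$ is the supremum of the rates at which all destinations can decode $W$ with vanishing error probability. Rates are in nats, and $\mathsf C(t)=\frac12\log(1+t)$.

The nodes occupy distinct points $\mathbf s,\mathbf r,\mathbf j$ of a Euclidean space of any dimension. If $D_{i,l}$ is the distance between nodes $i$ and $l$, then $a_{i,l}>0$ is given by the signal-to-noise ratio (SNR)

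$$S_{i,l}=a_{i,l}^2P_i=\xi_{i,l}P_i/D_{i,l}^{\alpha}.$$

The fading gains $\xi_{i,l}>0$ are fixed constants, and **we assume $\alpha\ge2$ throughout**. We write $C(\mathbf r)$ to show the dependence on the relay position.

The ratio of the distances over which the relay and the source deliver a given SNR to destination $j$ is

$$b_j=\left(\frac{\xi_{r,j}P_r}{\xi_{s,j}P_s}\right)^{1/\alpha}.$$

Our *range condition* is

$$b_j\ge 1/2\quad\text{for all } j. \tag{2}$$

It places no restriction on $\xi_{s,r}$ or on the geometry. For equal fading gains, it lets the relay be 6 dB weaker than the source if $\alpha=2$, and 12 dB weaker if $\alpha=4$.

### B. Information Rates

For a correlation coefficient $0\le\rho\le1$, define

$$g=(1-\rho^2)S_{s,r},\qquad u_j=(1-\rho^2)S_{s,j},$$

$$f_j=S_{s,j}+S_{r,j}+2\rho\sqrt{S_{s,j}S_{r,j}}=u_j+\big(\sqrt{S_{r,j}}+\rho\sqrt{S_{s,j}}\big)^2. \tag{3}$$

The DF rate [1], [2] is

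$$R_{DF}=\max_\rho\ \min_j\ \mathsf C\big(\min(f_j,g)\big)\le C. \tag{4}$$

Replacing $g$ by $u_j+g$ gives the CS upper bound. For $N=1$ we also use the quantize-forward (QF) rate [1], [10]

$$R_{QF}=\mathsf C\left(S_{s,1}+\frac{S_{s,r}S_{r,1}}{1+S_{s,1}+S_{s,r}+S_{r,1}}\right)\le C. \tag{5}$$

## III. An Upper Bound on Capacity

The expression in (6) below appears in [9, Prop. 2] for a relay with a noiseless link to one destination. A bound for (1) with $N=1$ is given in [9, Thm. 2]. We need a single $\rho$ that works for all destinations, so we give a full proof.

**Lemma 1.** Suppose $t>0$ and $\mathsf C(t)\le C$. Then there is a $\rho\in[0,1]$ such that every $j$ satisfies $t\le f_j$ and

$$t\le u_j+g-\frac{u_jg}{f_j}\qquad\text{if } u_jg\le t^2. \tag{6}$$

*Proof:* Consider a code of length $n$. Let $c$ minimize $\sum_k\mathrm E[(X_{s,k}-cX_{r,k})^2]$, put $U_k=X_{s,k}-cX_{r,k}$, and define $\rho\in[0,1]$ by

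$$\frac1n\sum_k\mathrm E[U_k^2]=(1-\rho^2)P_s .$$

This $\rho$ does not depend on $j$. Orthogonality gives $c^2\sum_k\mathrm E[X_{r,k}^2]\le n\rho^2P_s$, and hence $\sum_k\mathrm E[X_{s,k}X_{r,k}]\le n\rho\sqrt{P_sP_r}$. The average power of $Y_j^n$ is thus at most $1+f_j$.

Fix $j$ and drop it from $Y_j$, $f_j$, and $u_j$. Define $\tau$ by $I(W;Y^n)=n\mathsf C(\tau)$, and put $\kappa=\sqrt{(1+\tau)/(1+f)}$. We have

$$I(W,Y_r^n;Y^n)=h(Y^n)-h(Z_j^n)\le n\mathsf C(f),$$

and therefore

$$\tau\le f,\qquad I(Y_r^n;Y^n|W)\le-n\log\kappa. \tag{7}$$

Following [9], let $V_k=(Y_r^{k-1},Y_{k+1}^n)$. Telescoping the terms $I(W;Y_r^k,Y_{k+1}^n)$ gives

$$I(W;Y^n)=I(W;Y_r^n)+\sum_k\big[I(W;Y_k|V_k)-I(W;Y_{r,k}|V_k)\big]. \tag{8}$$

Since $Z_{r,k}$ is independent of $(W,Y_r^{k-1})$, we also have

$$\sum_kI(Z_{r,k};W,V_k)=\sum_kI(Y_{r,k};Y_{k+1}^n|W,Y_r^{k-1})\le I(Y_r^n;Y^n|W).$$

Lemma 3 in Appendix A provides a standard Gaussian $G_k$ that is a function of $(Z_{r,k},W,V_k)$ and is independent of $(W,V_k)$. By that lemma, Jensen's inequality, and (7),

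$$\frac1n\sum_k\mathrm E[G_kZ_{r,k}]\ge\kappa. \tag{9}$$

Let $G_k'$ be standard Gaussian and independent of everything else. For $0\le\sigma<1$, define

$$\tilde Y_k=a_{s,j}U_k+\sigma G_k+\sqrt{1-\sigma^2}\,G_k',\qquad \tilde Y_{r,k}=a_{s,r}U_k+Z_{r,k}.$$

The symbol $X_{r,k}$ is a function of $V_k$, and $Y_{r,k}-\tilde Y_{r,k}$ is a multiple of it. Moreover, $Z_{j,k}$ is independent of $(W,V_k)$. Thus, given $(W,V_k)$, the variable $\tilde Y_k$ has the same law as $Y_k-(ca_{s,j}+a_{r,j})X_{r,k}$. For any real $\mu$, the $k$th bracket in (8) therefore equals

$$
\begin{aligned}
I(W;\tilde Y_k|V_k)-I(W;\tilde Y_{r,k}|V_k)&\le I(W;\tilde Y_k|V_k,\tilde Y_{r,k})\\
&\le h(\tilde Y_k-\mu\tilde Y_{r,k})-h\big(\sqrt{1-\sigma^2}\,G_k'\big).
\end{aligned}
$$

The last step holds because $(W,V_k,\tilde Y_{r,k})$ determines $U_k$ and $G_k$.

The variable $U_k$ is independent of each of $Z_{r,k}$, $G_k$, and $G'_k$. Averaged over $k$, the second moments of $\tilde Y_k$ and $\tilde Y_{r,k}$ are thus $1+u$ and $1+g$. By (9), the average of $\mathrm E[\tilde Y_k\tilde Y_{r,k}]$ is at least $\sqrt{ug}+\sigma\kappa$. Choosing $\mu$ by least squares and using the Gaussian entropy bound, we find that the sum in (8) is at most

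$$\frac n2\log\frac{1+u-(\sqrt{ug}+\sigma\kappa)^2/(1+g)}{1-\sigma^2}.$$

Furthermore, $I(W;Y_r^n)\le\sum_k[h(\tilde Y_{r,k})-h(Z_{r,k})]\le n\mathsf C(g)$. Hence (8) gives

$$(1-\sigma^2)(1+\tau)\le(1+u)(1+g)-(\sqrt{ug}+\sigma\kappa)^2 .$$

Using $1+\tau=\kappa^2(1+f)$, this becomes

$$\tau\le u+g-2\sigma\kappa\sqrt{ug}+(\sigma\kappa)^2f, \tag{10}$$

which extends to $\sigma=1$ by continuity.

Now take codes whose rates tend to $\mathsf C(t)$ and whose error probabilities vanish, and pass to a subsequence on which $\rho$ converges. Fano's inequality gives $\tau\to t$ for every $j$. In the limit, $t\le f$ and (10) holds with $\tau=t$. If $ug\le t^2$, then $\sqrt{ug}/f\le t/f\le\kappa^2\le\kappa$. We may thus choose $\sigma\kappa=\sqrt{ug}/f$, which gives (6). ∎

**Corollary 1.** Let $\rho$ be as in Lemma 1. If $g<t$ and $u_j<t$, then $\rho<1$ and

$$0<\frac{t-u_j}{f_j-u_j}\le1-\frac{t-g}{u_j}. \tag{11}$$

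*Proof:* Inequality (6) can be written as $t-u_j\le(f_j-u_j)g/f_j$. This forces $g>0$, so $\rho<1$ and $u_j>0$. It can then also be written as $g/f_j\le1-(t-g)/u_j$. Combining the two forms gives (11). ∎

In words, if the relay lacks the SNR to decode, then each destination that needs the relay must receive a definite surplus of power. We next convert this surplus into distance.

## IV. Capacity-Optimal Relay Position

### A. Coverage Radii

Fix $t>0$ and let $\mathcal T(t)=\{j:S_{s,j}<t\}$. This set does not depend on $\mathbf r$, and $f_j>t$ always holds for $j\notin\mathcal T(t)$. For $j\in\mathcal T(t)$, put $x_j=\sqrt{S_{s,j}/t}$. For $0\le q\le1$, define

$$L_s(q)=\left(\frac{(1-q)\xi_{s,r}P_s}{t}\right)^{1/\alpha},\qquad
L_j(q)=b_j\left(\frac{x_j\sqrt{1-x_j^2+qx_j^2}+x_j^2\sqrt q}{1-x_j^2}\right)^{2/\alpha}.$$

In particular,

$$L_j(0)=b_j\left(\frac{x_j^2}{1-x_j^2}\right)^{1/\alpha},\qquad L_j(1)=b_j\left(\frac{x_j}{1-x_j}\right)^{2/\alpha}. \tag{12}$$

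The next lemma is an explicit form of the quasi-concavity in $(\rho^2,\mathbf r)$ found in [1, Thm. 5].

**Lemma 2.** The functions $L_s$ and $L_j$ are strictly concave, and $L_j$ is increasing. For $j\in\mathcal T(t)$ we have

$$g\ge t\iff D_{s,r}\le L_s(\rho^2),\qquad f_j\ge t\iff D_{r,j}/D_{s,j}\le L_j(\rho^2), \tag{13}$$

and the same equivalences hold with strict inequalities.

*Proof:* The claims about $L_s$ are immediate. The expression in parentheses in $L_j$ is increasing and strictly concave in $q$, and taking the power $2/\alpha\le1$ preserves both properties. Put $d_j=D_{r,j}/D_{s,j}$. From (3) and $S_{r,j}=S_{s,j}(b_j/d_j)^\alpha$ we obtain

$$\left(\frac{d_j}{L_j(\rho^2)}\right)^{\alpha/2}=\frac{\sqrt{t-u_j}-\rho\sqrt{S_{s,j}}}{\sqrt{f_j-u_j}-\rho\sqrt{S_{s,j}}}. \tag{14}$$

The numerator and denominator on the right are positive, which proves the second equivalence. ∎

### B. Coherent Transmission

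**Theorem 1.** Suppose the range condition (2) holds. If $C(\mathbf r)>R_{DF}(\mathbf r)$, then there is a position $\mathbf r'$ on the open segment between $\mathbf s$ and $\mathbf r$ with

$$R_{DF}(\mathbf r')>C(\mathbf r).$$

*Proof:* Define $t$ by $\mathsf C(t)=C(\mathbf r)$. If $\mathcal T(t)$ is empty, take $\rho=0$ and $\mathbf r'$ close enough to $\mathbf s$.

Otherwise, let $\rho$ be as in Lemma 1. All $f_j$ are at least $t$ but DF does not achieve $\mathsf C(t)$, so $g<t$. Corollary 1 gives $\rho<1$. Hence $g=(1-\epsilon)t$ with $0<\epsilon<1$.

We first bound the margin of a destination $j\in\mathcal T(t)$. Since $u_j\le x_j^2t$, Corollary 1 gives $\epsilon<x_j^2$ and

$$\frac{t-u_j}{f_j-u_j}\le1-\frac{\epsilon}{x_j^2}.$$

Since $t\le f_j$, the right side of (14) is at most $\sqrt{(t-u_j)/(f_j-u_j)}$. Thus $d_j\le L_j(\rho^2)(1-\epsilon/x_j^2)^{1/\alpha}$. Using $L_j(\rho^2)\ge L_j(0)$ and (12), we obtain

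$$L_j(\rho^2)-d_j\ge b_j\,\Delta(x_j,\epsilon),\qquad 
\Delta(x,\epsilon)=\frac{x^{2/\alpha}-(x^2-\epsilon)^{1/\alpha}}{(1-x^2)^{1/\alpha}}. \tag{15}$$

We next move the pair $(\rho^2,\mathbf r)$ along the line toward $(1,\mathbf s)$. Put $\lambda=(1-\epsilon)^{1/(\alpha-1)}$ and

$$q'=\lambda\rho^2+1-\lambda,\qquad\mathbf r'=\lambda\mathbf r+(1-\lambda)\mathbf s.$$

The move does not depend on $j$. It multiplies both $1-\rho^2$ and $D_{s,r}$ by $\lambda$, so it changes $g$ to $\lambda^{1-\alpha}g=t$.

It remains to check the destinations. By (12), (15), and Part 1 of Lemma 4 in Appendix B,

$$\frac{\lambda}{1-\lambda}\big(L_j(\rho^2)-d_j\big)+L_j(1)\ge2b_j\ge1. \tag{16}$$

The triangle inequality, (16), and the strict concavity of $L_j$ give, in this order,

$$\frac{\|\mathbf r'-\mathbf j\|}{D_{s,j}}\le\lambda d_j+1-\lambda\le\lambda L_j(\rho^2)+(1-\lambda)L_j(1)<L_j(q').$$

Finally, keep $q'$ fixed and move $\mathbf r'$ slightly further toward $\mathbf s$, avoiding the destination points. The strict inequalities persist, and $g$ now exceeds $t$. By Lemma 2, $R_{DF}(\mathbf r')>\mathsf C(t)$. ∎

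**Corollary 2.** Suppose (2) holds, and let the relay be confined to a region $\mathcal R$ that is star-shaped about $\mathbf s$, for example the whole space. Then

$$\sup_{\mathbf r\in\mathcal R}C(\mathbf r)=\sup_{\mathbf r\in\mathcal R}R_{DF}(\mathbf r). \tag{17}$$

The two functions have the same maximizers in $\mathcal R$, and DF achieves capacity at each of them. If $\mathcal R$ is convex, there is at most one maximizer.

*Proof:* All claims but the last follow from Theorem 1 and $R_{DF}\le C$. Suppose $(q_1,\mathbf r_1)$ and $(q_2,\mathbf r_2)$, with $\mathbf r_1\ne\mathbf r_2$, satisfy the constraints (13) at the optimal $t$, where $q_i=\rho_i^2$. Their midpoint satisfies all the constraints strictly. If $q_1\ne q_2$, this follows from the strict concavity of the radii, and if $q_1=q_2$, from the strict convexity of Euclidean balls. Points of the segment near the midpoint then give a larger rate, a contradiction. ∎

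The supremum may be approached only as $\mathbf r$ tends to another node. In either case, when $\mathcal R$ is the whole space, $\mathsf C(t)$ lies below the supremum in (17) if and only if some $(q,\mathbf r)$ satisfies

$$\|\mathbf r-\mathbf s\|<L_s(q),\qquad\|\mathbf r-\mathbf j\|<D_{s,j}L_j(q)\quad\text{for all } j\in\mathcal T(t).$$

This is a convex feasibility problem, so bisection on $t$ computes the optimal capacity. The optimal position does not change if $P_s$ and $P_r$ are scaled by a common factor.

### C. Non-Coherent Transmission

Suppose $a_{r,j}$ in (1) is replaced by $\Theta_{j,k}a_{r,j}$, where the $\Theta_{j,k}$ are independent uniform signs known only to destination $j$. This is the real counterpart of the phase fading in [3]. The DF rate is now (4) with $\rho=0$, which is the non-coherent rate studied in [1].

**Theorem 2.** Under the range condition (2), Theorem 1 and Corollary 2 also hold for the non-coherent channel.

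*Proof:* We first show that Lemma 1 holds with $\rho=0$. By adding a known constant to the source symbols, we may assume that the source power is exactly $P_s$. Take $c=0$, so that $\rho=0$. The signs remove the cross term, so $Y_j^n$ still has average power at most $1+f_j$. Now condition every information quantity on $\Theta_j^n$ and include $\Theta_j^n$ in $V_k$. The signs are independent of the message and the noises, so the rest of the proof of Lemma 1 is unchanged.

The proof of Theorem 1 then gives (15) with $\rho=0$. Keep $\rho=0$ and choose $\lambda=(1-\epsilon)^{1/\alpha}$, so that moving to $\mathbf r'=\lambda\mathbf r+(1-\lambda)\mathbf s$ changes $g$ to $t$. Part 2 of Lemma 4 gives

$$\frac\lambda{1-\lambda}\big(L_j(0)-d_j\big)+L_j(0)>2b_j\ge1,$$

that is, $\lambda d_j+1-\lambda<L_j(0)$. The remaining steps are as before. ∎

### D. Total Power Budget

We return to the coherent channel. For one destination and equal fading gains, no range condition is needed if the power split is also optimized. Define

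$$F(d)=\frac{1+(1-d)^\alpha}{d^\alpha+(1-d)^\alpha},\qquad\Gamma_\alpha=\max_{0\le d\le1}F(d).$$

**Theorem 3.** Let $N=1$, $D_{s,1}=1$, and all $\xi_{i,l}=1$. The largest capacity over all relay positions and all powers with $P_s+P_r\le P$ is $\mathsf C(\Gamma_\alpha P)$, and DF achieves it. For $\alpha=2$ it equals

$$\frac12\log\left(1+\frac{3+\sqrt5}{2}\,P\right),$$

and it is attained on the source-destination segment at $D_{s,r}=(3-\sqrt5)/2$.

*Proof:* The power mean inequality gives $\Gamma_\alpha\ge F(1/2)=(2^\alpha+1)/2\ge(5/2)^{\alpha/2}$. In particular, $F$ is maximized in $(0,1)$.

Write $d=D_{s,r}$, $u=(1-\rho^2)P_s$, and $B(d)=1+(1-d)^{-\alpha}$. Then $g=u/d^\alpha$. If $d<1$, then $D_{r,1}\ge1-d$, so (3) and the Cauchy–Schwarz inequality give

$$f_1-u\le(P-u)B(d). \tag{18}$$

Equality holds if the relay is on the segment and $P-u$ is split between $\rho^2P_s$ and $P_r$ in the ratio $1:(1-d)^{-\alpha}$. Moreover, if $u=t\delta^\alpha$ with $0<\delta<1$, then rearranging shows that

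$$t-u\le(P-u)B(\delta)\iff t\le PF(\delta). \tag{19}$$

Taking $\delta=d$ and $t=PF(d)$, for which $u<P$, gives $f_1=g=t$. This proves achievability.

For the converse, suppose $\mathsf C(t)\le C$ with $t>\Gamma_\alpha P$. Let $\rho$ be as in Lemma 1, and put $\delta=(u/t)^{1/\alpha}<\sqrt{2/5}<2/3$. We derive the left inequality in (19), which contradicts the choice of $t$.

If $g\ge t$, then $d\le\delta$, and the inequality follows from (18) and $t\le f_1$.

If $g<t$, then Corollary 1 gives $\delta>0$ and

$$0<\frac{t-u}{f_1-u}\le1+d^{-\alpha}-\delta^{-\alpha}.$$

Since $\delta^{-\alpha}>5/2$, we have $\delta<d<1$. We claim that

$$1+d^{-\alpha}-\delta^{-\alpha}\le\left(\frac{1-d}{1-\delta}\right)^\alpha\le\frac{B(\delta)}{B(d)}.$$

The first two expressions agree at $d=\delta$. The first decreases faster in $d$, because

$$d^{\alpha+1}(1-d)^{\alpha-1}\le\tfrac{27}{256}\,4^{2-\alpha}<3^{-\alpha}<(1-\delta)^\alpha .$$

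The second inequality holds because $(1-d)^\alpha B(d)$ is decreasing. Together with (18), the claim gives $t-u\le(P-u)B(\delta)$.

For $\alpha=2$, the equation $F'(d)=0$ reduces to $d^2-3d+1=0$, which gives the stated values. ∎

The minimum energy per bit is the infimum of the ratio of total power to capacity [10]. In the setting of Theorem 3, its least value over all relay positions is therefore $2\log2/\Gamma_\alpha$. For $\alpha=2$, one relay can save about 4.18 dB over direct transmission, and no more.

## V. Limits of the Results

In this section $N=1$, $D_{s,1}=1$, $\xi_{s,1}=\xi_{r,1}=1$, and the channel is coherent.

### A. Capacity Need Not Be Quasi-Concave

**Theorem 4.** The capacity is not quasi-concave in $\mathbf r$ in the following cases.

1. On a line, for every $\alpha\ge2$ and $P_s>0$, if $\xi_{s,r}=\xi:=2^{-\alpha-1}$ and $P_r=\xi^2P_s$.
2. In the plane, for $\xi_{s,r}=1$ and any $P_s=P_r=P>0$, if $\alpha$ is sufficiently large.

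*Proof:* 1) Put the source at $0$ and the destination at $1$. As $\mathbf r\to0$, the DF rate tends to $\mathsf C((1+\xi)^2P_s)$. As $\mathbf r\to1$, the QF rate tends to $\mathsf C((1+\xi)P_s)$.

At $\mathbf r=1/2$ we have $S_{s,r}=P_s/2$ and $S_{r,1}=y^2P_s$ with $y^2=\xi/2$. Write $C(1/2)=\mathsf C(t)$. Direct transmission gives $t\ge P_s$, so (6) applies. Since $g/f_1\le1/2$, it gives

$$t/P_s\le1-\rho^2+(y+\rho)^2/2\le1+y^2=1+\xi/2.$$

The capacity at the midpoint is thus smaller than the capacity near either end.

2) Put the source at $(0,0)$ and the destination at $(1,0)$, and write $C(\mathbf r)=\mathsf C(P+P\gamma(\mathbf r))$. With $\eta=1/200$, consider the three collinear points

$$\mathbf r_-=(-\eta,1-\eta^2),\qquad\mathbf r_0=(0,1),\qquad\mathbf r_+=(1/2,\,1+\eta/2).$$

At $\mathbf r_-$ we have $D_{s,r}<1$ and $1<D_{r,1}<1.44$. DF with $\rho=1/2$ thus gives $\gamma(\mathbf r_-)\ge1.2^{-\alpha}$ for large $\alpha$. At $\mathbf r_+$ both distances exceed one and their product is below $1.256$. QF thus gives $\gamma(\mathbf r_+)\ge1.256^{-\alpha}P/(1+3P)$.

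At $\mathbf r_0$ we have $u_1=g=(1-\rho^2)P$ and $S_{r,1}=y^2P$ with $y=2^{-\alpha/4}$. For $t=P+P\gamma(\mathbf r_0)\ge P$, inequality (6) is equivalent to

$$(f_1-t)(2u_1-t)\ge(t-u_1)^2.$$

Since $f_1\ge t$, $2u_1-t\le P$, and $t-u_1\ge\rho^2P$, we get $f_1-t\ge\rho^4P$. Hence

$$\gamma(\mathbf r_0)\le y^2+2\rho y-\rho^4\le y^2+2y^{4/3}\le3\cdot2^{-\alpha/3}.$$

As $2^{1/3}>1.259$, this is below both $\gamma(\mathbf r_-)$ and $\gamma(\mathbf r_+)$ for large $\alpha$. ∎

The second case satisfies (2). The capacity can therefore share its supremum with a quasi-concave function without being quasi-concave itself.

### B. Weak Relays

For $\alpha=2$, the constant $1/2$ in (2) cannot be replaced by any number below $1/4$.

**Theorem 5.** If $\alpha=2$, $\xi_{s,r}=3/2$, and $b_1<1/4$, then $\sup_{\mathbf r}C(\mathbf r)>\sup_{\mathbf r}R_{DF}(\mathbf r)$.

*Proof:* As the relay approaches the destination, the QF rate tends to $\mathsf C(t)$ with $t=5P_s/2$. By Lemma 2, DF achieves $\mathsf C(t)$ only if some $q$ satisfies

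$$1\le L_s(q)+L_1(q)=\sqrt{\tfrac35(1-q)}+\tfrac23b_1\left(\sqrt{\tfrac32+q}+\sqrt q\right).$$

For $b_1=1/4$, the right side is concave and has a stationary point at $q=1/16$, where its value is $1$. For $b_1<1/4$, its maximum is thus below $1$. By continuity, this remains true for a slightly smaller $t$. ∎

### C. Two Relays

Equality (17) fails with two relays at high SNR. Let all powers be $P$ and all fading gains be one. For any placement, some slab of width $1/3$ between the source and the destination contains no node in its interior. In multi-hop DF [3], [11], the first node beyond this slab to decode relies on at most three transmitters, each at distance at least $1/3$. The DF rate is thus at most $\mathsf C(3^{\alpha+2}P)$.

Now place the relays on the source-destination segment at $\epsilon$ and $1-\epsilon$. Three of the four cuts contain a link of length $\epsilon$. The fourth has a nonsingular $2\times2$ gain matrix, because $(1-\epsilon)^2\ne1-2\epsilon$. For large $P$, the CS bound is therefore at least $\mathsf C(\epsilon^{-\alpha}P)$. The capacity is within a constant of the CS bound that depends only on the number of nodes [12]. It thus exceeds the best DF rate if $\epsilon$ is small and $P$ is large.

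## VI. Numerical Examples

Let $\alpha=2$ and all $\xi_{i,l}=1$, with the source at $0$ and one destination at $1$. The table lists rounded values, which are valid for every $P>0$.

| Setting | Optimal position | Optimal capacity | Peak of the CS bound |
|---|---|---|---|
| Coherent, $P_s=P_r=P$ | 0.361 | $\mathsf C(5.22P)$ | $\mathsf C(5.45P)$ |
| Non-coherent, $P_s=P_r=P$ | 0.469 | $\mathsf C(4.55P)$ | $\mathsf C(5P)$ |
| Coherent, $P_s+P_r=P$ | 0.382 | $\mathsf C(2.62P)$ | $\mathsf C(2.78P)$ |

The first position is the real root of $d^3-d^2+3d-1$, which is the DF optimum given by [6, Thm. 3]. Corollary 2 shows that it is the unique capacity-optimal position.

Consider also the planar network of [1, Sec. V-B], with $P_s=P_r=P$, the source at the origin, and destinations at $(10,10)$, $(10,0)$, $(0,10)$, $(7,4)$, and $(3,8)$. The coherent capacity is largest at $(3.61,3.61)$, where it is $\mathsf C(0.0261P)$. The non-coherent capacity is largest at $(4.69,4.69)$, where it is $\mathsf C(0.0227P)$. The latter is the point found numerically for DF in [1].

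## VII. Conclusions

For one relay, $\alpha\ge2$, and a relay range of at least half the source range, maximizing the DF rate over the relay position also maximizes the capacity (Theorems 1 and 2). The same holds under a total power budget for one destination, equal fading gains, and coherent transmission (Theorem 3). Quasi-concavity itself does not extend from the DF rate to the capacity (Theorem 4).

The best constant in the range condition remains open. For coherent transmission and $\alpha=2$, it lies between $1/4$ and $1/2$. The total power problem with several destinations also remains open.

## Appendix

### A. A Gaussian Coupling

The following is a scalar conditional form of the sharpened Talagrand inequality in [8, Sec. II].

**Lemma 3.** Let $Z$ be standard Gaussian, and let $T$ be a random vector with $I(Z;T)<\infty$. There is a function $G$ of $(Z,T)$ that is standard Gaussian, is independent of $T$, and satisfies $\mathrm E[GZ]\ge e^{-I(Z;T)}$.

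*Proof:* Given $T$, the variable $Z$ almost surely has a density $p_T$ and a continuous distribution function $F_T$. Let $\phi$ and $\Phi$ be the standard Gaussian density and distribution function. Put $\theta_T=\Phi^{-1}\circ F_T$ and $G=\theta_T(Z)$. Then $G$ is standard Gaussian given $T$.

The events $\{Z>z\}$ and $\{G>\theta_T(z)\}$ agree almost surely, so $\mathrm E[G\,1\{Z>z\}\,|\,T]=\phi(\theta_T(z))$. Writing $Z=\int(1\{Z>z\}-1\{0>z\})\,dz$ and applying Fubini's theorem gives

$$\mathrm E[GZ]=\mathrm E\int\phi(\theta_T(z))\,dz\ \ge\ \mathrm E\left[\frac{\phi(G)}{p_T(Z)}\right].$$

By Jensen's inequality, the last term is at least $e^{h(Z|T)-h(G)}=e^{-I(Z;T)}$. ∎

### B. Inequalities for the Relay Move

**Lemma 4.** Let $\alpha\ge2$, $0<x<1$, and $0<\epsilon<x^2$. Let $\Delta=\Delta(x,\epsilon)$ be as in (15).

1. If $\lambda=(1-\epsilon)^{1/(\alpha-1)}$, then $\dfrac{\lambda\Delta}{1-\lambda}+\left(\dfrac{x}{1-x}\right)^{2/\alpha}\ge2$.
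2. If $\lambda=(1-\epsilon)^{1/\alpha}$, then $\dfrac{\lambda\Delta}{1-\lambda}+\left(\dfrac{x^2}{1-x^2}\right)^{1/\alpha}>2$.

*Proof:* Put $\beta=1/\alpha\le1/2$ and $v=1-x^2$. In each part, call the two summands $T_1$ and $T_2$. Then $T_1=\Delta/(\lambda^{-1}-1)$ is a ratio of two functions of $\epsilon$ that vanish at $\epsilon=0$.

1) By Cauchy's mean value theorem, there is a $z\in(x^2-\epsilon,x^2)$ with

$$T_1=(1-\beta)\,v^{-\beta}z^{\beta-1}(z+v)^{1/(1-\beta)}.$$

We have $z+v<1$ and $1/(1-\beta)\le1+2\beta$. With $m=z/v$, it follows that

$$T_1\ge v^{2\beta}\psi(m),\qquad\psi(m)=(1-\beta)\,m^{\beta-1}(1+m)^{1+2\beta}.$$

The derivative of $\psi$ has the sign of $3\beta m-(1-\beta)$, so $\psi$ decreases on $(0,1/3]$. The weighted arithmetic-geometric mean inequality gives

$$1+m\ge\left(\frac m{1-\beta}\right)^{1-\beta}\beta^{-\beta}\ge\frac{m^{1-\beta}}{1-\beta},$$

so $\psi(m)\ge(1+m)^{2\beta}$. These two facts show that $\psi(m)\ge(4/3)^{2\beta}$ for all $m>0$.

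If $x\ge1/2$, then $T_1T_2\ge\big(\tfrac43x(1+x)\big)^{2\beta}\ge1$, and hence $T_1+T_2\ge2$.

If $x<1/2$, then $m<x^2/v<1/3$, and therefore

$$T_1\ge v^{2\beta}\psi(x^2/v)=\frac{1-\beta}{x^2}\left(\frac{x^2}{v}\right)^{\beta}\ge\frac1{2x\sqrt{1-x^2}}\ge\frac1{2x}+\frac x4 .$$

Also $T_2\ge x/(1-x)$. The convex functions $1/(2x)$ and $x/(1-x)$ lie above their tangents at $x=2/5$, so

$$T_1+T_2\ge\left(\frac52-\frac{25x}8\right)+\frac x4+\left(\frac{25x}9-\frac49\right)=\frac{37}{18}-\frac{7x}{72}>2 .$$

2) The mean value theorem now gives $T_1=v^{-\beta}z^{\beta-1}(z+v)^{1+\beta}$ for some $z\in(x^2-\epsilon,x^2)$. With $m=z/v$ we have $x^2>m/(1+m)$, and so

$$T_1T_2=m^{\beta-1}(1+m)^{1+\beta}x^{2\beta}>\frac{1+m}{m^{1-2\beta}}>1.$$

The last step uses $0\le1-2\beta\le1$. Hence $T_1+T_2>2$. ∎
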